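# Differentially Private Coreset Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset consists of real datapoints, so it cannot be published under differential privacy. Private pseudocoresets use synthetic points instead, but their posterior need not correspond to any weighting of the observed data. We show that it can be made to, with a weighting that leaves almost all of the data untouched. For any model with a $k$-dimensional sufficient statistic, we give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm whose output, on every dataset, is within $\eta$ of the statistic of that dataset with $\tilde O(k/\varepsilon)$ points deleted or down-weighted. The dataset size, the range of the data and $1/\eta$ enter only through logarithms. The match is exact unless nearly all the statistics lie close to a hyperplane. For integer statistics it can be made exact on every dataset with $\tilde O(k^2/\varepsilon)$ deletions. We prove that order $k/\varepsilon$ deletions are necessary in every model of rank $k$, and that under pure differential privacy the optimal worst-case dependence on $k$ is quadratic.

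## 1 Introduction

Bayesian coresets replace a large dataset by a small weighted subset [1–3]. One attraction is that the error has a plain meaning: the analyst obtains the true posterior of a reweighted dataset. Manousakas, Xu, Mascolo and Campbell [4] observed that publishing such a subset violates differential privacy, and introduced *pseudocoresets* of synthetic points. Their private construction clips the contribution of each datapoint and then adds Gaussian noise. Clipping is a reweighting of the real data. The noise is not, and it can produce a posterior that no weighting of the data would give.

The objection in [4] concerns the points of a coreset and does not extend to its posterior. This suggests a question. *Can a private pseudocoreset have the same posterior as a weighting of the real data, and how close to uniform can the weights be?* If only $r$ units of weight need to be removed, then any conclusion that is robust to removing that much data, a property studied in [5], also survives privatization.

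We know of no earlier guarantee of this kind for vector-valued statistics. The usual approach to private conjugate inference adds noise scaled to a public bound on the sufficient statistic [6–8]. Relative-error synthetic data [9] controls each query separately. Guarantees in terms of deleted points are known for scalar functions [10–12], but applying them coordinatewise deletes different points for different coordinates. Covariance-aware mean estimators [13–15] adapt their noise to the data, but are accurate only on well-behaved datasets and may abort on others. Closest in spirit is the easier problem of privately finding any point in the convex hull of data on a $d$-dimensional grid of side $X$. This has been done with $\tilde O(d^{2.5})\,2^{O(\log^* X)}$ points [16] and with $\tilde O(d^4\log X)$ points [17], in time exponential in $d$, and in polynomial time with polynomially many points [18].

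In this work we show that $\tilde O(k/\varepsilon)$ deletions suffice for a $k$-dimensional statistic on every dataset, up to a tolerance that enters logarithmically (Theorem 5). This is optimal up to logarithms for every model of rank $k$ (Proposition 2). For integer statistics we remove the tolerance at the cost of another factor of $k$ (Theorem 6). As a special case, this finds a point of the convex hull in polynomial time from $\tilde O(d^2\log X/\varepsilon)$ points.

The construction draws on several known ideas. We shape the noise by a matrix that is never released, as in [13]. That matrix is a variant of Tyler's scatter estimator [19], whose geodesic convexity and Riemannian regularization were studied in [20, 21]. We bound its sensitivity by strong convexity, as in [22]. The new observation is that the estimator's stationarity equation bounds both the number of clipped points and the sensitivity of the clipped sum, and also rewrites the noise as a change of weights.

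## 2 Coreset Posteriors

A dataset $x=(x_n)$ has at most $N$ points in $\mathcal X$, where $N$ is public. Given a prior $\pi_0$, potentials $f$ and weights $w\ge0$, the coreset posterior is
$$\pi_w(\theta)\propto\pi_0(\theta)\exp\Big(\sum_n w_nf(x_n,\theta)\Big).$$
The true posterior $\pi$ has $w=1$. A pseudocoreset posterior has the same form, with arbitrary points of $\mathcal X$ in place of the data. As in [4], datasets are adjacent if they differ by adding or removing a point. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(x)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(x')\in S]+\delta$ for all adjacent $x,x'$ and all events $S$. We take $\varepsilon\in(0,1]$ and use the standard tools of [23] freely. Unmarked matrix norms are operator norms.

We consider models with a sufficient statistic,
$$f(x,\theta)=\langle t(x),\phi(\theta)\rangle+h(x),\qquad t(x)\in\mathbb R^k,\quad \|t(x)\|\le R,$$
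where $t(\mathcal X)$ is compact and all posteriors of total weight at most $N$ are proper. Only $\log R$ will matter, so $R$ may be very loose. Write $t_n=t(x_n)$. Then $\pi_w$ is determined by $\sum_nw_nt_n$.

**Definition 1.** An *$r$-trimming* is a weight vector with $0\le w_n\le1$ and $\sum_n(1-w_n)\le r$. Let $Z_r(x)$ be the set of sums $\sum_nw_nt_n$ over all $r$-trimmings. An algorithm is *$(r,\eta,\beta)$-faithful* if, on every dataset, its output $z\in\mathbb R^k$ is within distance $\eta$ of $Z_r(x)$ with probability at least $1-\beta$.

Passing to a basic solution of a linear program shows that each point of $Z_r(x)$ comes from a trimming in which at most $r+k$ weights differ from 1. It also comes from a coreset of at most $k$ real points with larger weights.

To turn an output $z$ into a pseudocoreset, project it onto the public convex set $\mathcal C=N\operatorname{conv}(\{0\}\cup t(\mathcal X))$. Since $Z_r(x)\subseteq\mathcal C$, this does not increase the distance to $Z_r(x)$. The projection is the statistic of at most $k$ pseudopoints of total weight at most $N$. If $z\in Z_r(x)$, their posterior equals some trimmed posterior $\pi_w$. If $z$ is at distance at most $\eta$, Taylor's theorem for the log normalizer bounds both KL divergences by $\Gamma\eta^2/2$, where $\Gamma$ bounds $\|\operatorname{Cov}[\phi]\|$ over the posteriors indexed by $\mathcal C$.

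### 2.1 How much must be deleted

Some trimming is unavoidable in every model, and much more can be needed when $\delta=0$. All proofs are in Supp. A.

**Proposition 2.**

*(a) Suppose $T=[t(x^1)\cdots t(x^k)]$ is invertible for some $x^1,\dots,x^k\in\mathcal X$, and $\eta\le1/(4\|T^{-1}\|)$. Let $m=\lfloor\varepsilon^{-1}\log(\varepsilon/(16\delta))\rfloor\ge1$ and $N\ge km$. Every $(\varepsilon,\delta)$-DP, $(r,\eta,\delta)$-faithful algorithm has $r\ge km/4$.*

*(b) Suppose $t(\mathcal X)$ is the ball of radius $R$, $k\ge2$ and $0<\eta\le R/256$. Let $m=\lfloor\frac{k}{4\varepsilon}\log\frac{R}{4\eta}\rfloor$ and $N\ge km$. Every $(\varepsilon,0)$-DP, $(r,\eta,1/2)$-faithful algorithm has $r\ge\lfloor k/2\rfloor m/4$.*

By part (b), a direct application of the exponential mechanism cannot attain the linear rate of part (a), whatever score it uses.

## 3 Private Coreset Posteriors

Noise can be absorbed into the weights only in directions where the data vary, so its covariance must adapt to the data. That covariance must also change very little between adjacent datasets. The empirical covariance fails this test, because one outlier can change it arbitrarily.

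### 3.1 A stable scatter matrix

Fix a failure probability $\beta\in(0,1)$ and parameters
$$L=\log(30N/\beta),\qquad\lambda\ge 2L,\qquad B\ge1,\qquad\tau=R\sqrt{2N}\,e^{-B/2}.$$
Points with $t_n=0$ receive weight 1 and are otherwise ignored. For $\Sigma\succ0$ put
$$y_n=\Sigma^{-1/2}t_n/\tau,\qquad s_n=\|y_n\|,\qquad \hat y_n=y_n/s_n .$$
We choose $\Sigma$ to minimize
$$F(\Sigma)=\frac\lambda4\|\log\Sigma\|_F^2+\sum_n\rho(s_n),\qquad \rho(s)=\begin{cases}s^L/L,&s\le1,\\ 1/L+\log s,&s\ge1.\end{cases}\tag{1}$$
Let $p_n=s_n\rho'(s_n)=\min(1,s_n^L)$. This is a soft indicator that point $n$ lies outside the ellipsoid defined by $\Sigma$.

**Lemma 3.** *$F$ has a unique minimizer $\Sigma$, which satisfies*
$$P:=\sum_np_n\hat y_n\hat y_n^T=\lambda\log\Sigma,\qquad 0\preceq\log\Sigma\preceq BI.\tag{2}$$
*If $\Sigma'$ is the minimizer for an adjacent dataset, then $\Sigma'=\Sigma^{1/2}e^E\Sigma^{1/2}$ for a symmetric $E$ with $\|E\|_F\le1/\lambda$.*

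Taking traces in Eq. (2) gives $\sum_np_n\le\lambda Bk$, so few points lie outside the ellipsoid.

### 3.2 Noise as a reweighting

We clip each point in the geometry of $\Sigma$. Define
$$g(s)=\min(s^{L-1},1/s),\qquad c(s)=\begin{cases}1-g(s)/2,&s\le1,\\ g(s)/2,&s\ge1,\end{cases}\qquad \mu=\sum_nc(s_n)\,t_n .$$
For $s\ge1$ this is ordinary norm clipping. Each weight $c(s_n)$ can move by $g(s_n)/2$ in either direction without leaving $[0,1]$, and the noise will use this room.

Adding one point changes $\Sigma$, and hence every weight. Nevertheless, Eq. (2) bounds the total effect without any factor of $k$.

**Lemma 4.** *For adjacent datasets, $\|\Sigma^{-1/2}(\mu'-\mu)\|\le3LB\tau$.*

---

**Algorithm 1** Private trimming

1. $\Sigma\leftarrow\arg\min F$
2. $\mu\leftarrow\sum_nc(s_n)t_n$
3. $\sigma\leftarrow\lambda B/(12\sqrt L)$
4. Draw $\xi\sim\mathcal N(0,I_k)$ and an independent scale $\omega$, specified in Theorem 5
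5. **return** $z=\mu+\tau\sigma\omega\,\Sigma^{1/2}\xi$

---

**Theorem 5.** *For every $B\ge1$:*

*(a) With $\beta=\delta$, $\lambda=216L^2/\varepsilon$ and $\omega=1$, Alg. 1 is $(\varepsilon,\delta)$-DP.*

*(b) With $\nu=k+L^3$, $\lambda=38\nu/\varepsilon$ and $\omega=(\nu/\chi^2_\nu)^{1/2}$, Alg. 1 is $(\varepsilon,0)$-DP.*

*In either case, let $0<\eta\le R$ and set*
$$B=8\log\frac{2\lambda R\sqrt{Nk}}{\eta},\qquad r=\lceil3\lambda Bk\rceil+1.$$
*Then Alg. 1 is $(r,\eta,\beta)$-faithful. If, for every unit vector $a$, more than $r$ datapoints satisfy $|\langle a,t_n\rangle|\ge\eta$, then $z\in Z_r(x)$ exactly with probability at least $1-\beta$.*

In case (a), $r=O(kL^2B/\varepsilon)$, which matches Proposition 2(a) up to logarithmic factors. This case runs in polynomial time in real arithmetic (Supp. B). In case (b), $r=O(k(k+L^3)B/\varepsilon)$. This matches Proposition 2(b) up to a constant when $k\ge L^3$ and $R/\eta\ge Nk/\varepsilon$. Only $z$ is published. The matrix $\Sigma$ and the trimming weights stay with the curator.

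### 3.3 Exact release on every dataset

If the statistics lie in a proper subspace, the output of Alg. 1 misses that subspace slightly. For data stored in fixed precision we can remove this error by first finding a suitable subspace privately. Private computation of spans was introduced in [18]. Our version also ensures that the subspace contains many disjoint bases made of datapoints.

**Theorem 6.** *Suppose $t(\mathcal X)\subseteq\mathbb Z^k$ and $R\ge1$. There is an $(\varepsilon,\delta)$-DP, $(r,0,\delta)$-faithful algorithm, running in polynomial time in real arithmetic, with*
$$r=O\Big(\frac{k^2}{\varepsilon}\log^2\frac{2N}{\delta}\,\log(2NR)\Big).$$

Take $t(x)=(x,1)$ and a dataset of more than $r$ points. Dividing $z$ by its last coordinate gives a point of the convex hull, as claimed in the introduction.

## 4 Consequences for Specific Models

We apply the results to the three models considered in [4].

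**Gaussian mean inference.** Consider the setting of [4, Proposition 1]: the prior is $\mathcal N(0,I)$, the likelihood is $\mathcal N(\theta,I)$, and the data are $N$ independent $\mathcal N(0,I_d)$ draws. Here $t(x)=(x,1)$.

**Corollary 7.** *Apply Theorem 5(a) with $R=N$ and $\eta=1/10$, discarding points with $\|t_n\|>R$. Suppose $N\ge Cr$ for a large absolute constant $C$. With probability $1-\delta-O(1/N)$, the output defines a single weighted pseudopoint whose posterior is exactly $\pi_w$ for an $r$-trimming $w$, and*
$$\mathrm{D_{KL}}(\pi_w\|\pi)=O\big(r^2\log N/N\big)=\tilde O\big(d^2/(N\varepsilon^2)\big).$$

The Gaussian mechanism has error of the same order when it is given the correct clipping radius. Requiring a coreset posterior therefore costs only logarithmic factors here.

**Bayesian linear regression.** With known noise variance, $t(x,y)$ consists of the entries of $xx^T$ and $yx$, so $k=d(d+3)/2$. By Proposition 2(a) and Theorem 5, the required trimming is $\tilde\Theta(d^2/\varepsilon)$ for small $\eta$. When the match is exact, the released Gram matrix is $\sum_nw_nx_nx_n^T$ with $0\le w_n\le1$. It is automatically positive semidefinite, and the released posterior covariance is at least the true one in every direction.

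**Bayesian logistic regression.** This model has no finite-dimensional sufficient statistic, but it has polynomial approximate ones [24].

**Corollary 8.** *Fix $d$ and a compactly supported prior, and suppose $\|x\|\le1$. For $\alpha\in(0,1)$ there is an $(\varepsilon,\delta)$-DP pseudocoreset of size $O(\log^d(2N/\alpha))$ with the following property. On every dataset, with probability at least $1-\delta$, its log posterior density is uniformly within $\alpha$ of $\log\pi_w$ for an $r$-trimming $w$, where $r=\varepsilon^{-1}\operatorname{polylog}(2N/(\alpha\varepsilon\delta))$.*

## 5 Conclusion

A coreset posterior can be published under differential privacy even though the coreset cannot. The amount of data that must be given up is, up to logarithms, the rank of the model divided by $\varepsilon$. For exact release on degenerate integer data, our bounds leave a gap between $k$ and $k^2$. We also do not know the optimal dependence on $R/\eta$ when $\delta>0$. We have run no experiments, and the constants would need to be reduced considerably for practical use.

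## Broader Impact

The trimmed points are mainly those in directions that few other points share. They may belong to small subpopulations, whose influence on the posterior is then lost. The proof of Proposition 2(a) shows that no faithful private method can avoid this.

## References

[1] J. Huggins, T. Campbell, T. Broderick. Coresets for scalable Bayesian logistic regression. NeurIPS, 2016.

[2] T. Campbell, B. Beronov. Sparse variational inference: Bayesian coresets from scratch. NeurIPS, 2019.

[3] T. Campbell. General bounds on the quality of Bayesian coresets. NeurIPS, 2024.

[4] D. Manousakas, Z. Xu, C. Mascolo, T. Campbell. Bayesian pseudocoresets. NeurIPS, 2020.

[5] T. Broderick, R. Giordano, R. Meager. An automatic finite-sample robustness metric. arXiv:2011.14999.

[6] J. Foulds, J. Geumlek, M. Welling, K. Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. UAI, 2016.

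[7] G. Bernstein, D. Sheldon. Differentially private Bayesian inference for exponential families. NeurIPS, 2018.

[8] A. Asiaee, S. Pal. Noise-calibrated inference from differentially private sufficient statistics in exponential families. arXiv:2603.02010.

[9] B. Ghazi et al. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.

[10] J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. CCS, 2022.

[11] T. Dick, A. Kulesza, Z. Sun, A. T. Suresh. Subset-based instance optimality in private estimation. ICML, 2023.

[12] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC, 2025.

[13] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.

[14] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.

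[15] R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT, 2023.

[16] A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. COLT, 2019.

[17] H. Kaplan, M. Sharir, U. Stemmer. How to find a point in the convex hull privately. SoCG, 2020.

[18] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC, 2025.

[19] D. Tyler. A distribution-free M-estimator of multivariate scatter. Annals of Statistics, 1987.

[20] A. Wiesel. Geodesic convexity and covariance estimation. IEEE Trans. Signal Processing, 2012.

[21] L. Dümbgen, D. Tyler. Geodesic convexity and regularized scatter estimators. Preprint, 2016.

[22] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[23] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

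[24] J. Huggins, R. Adams, T. Broderick. PASS-GLM. NeurIPS, 2017.

[25] R. Bhatia. *Positive Definite Matrices*. Princeton, 2007.

[26] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[27] J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. J. Res. Nat. Bur. Standards, 1965.

[28] H. Zhang, S. Sra. First-order methods for geodesically convex optimization. COLT, 2016.

[29] M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica, 1981.

# Supplementary Material

## A Technical Results and Proofs

### A.1 Lower bounds

*Proof of Proposition 2.* In both parts the dataset consists of $J$ groups of $m$ identical points. When the algorithm succeeds, fix a trimming whose statistic is within $\eta$ of $z$, and let $W_j$ be its total weight on group $j$. We construct events $\mathcal E_j$ of probability at most $1/8$ such that success and $W_j>1/2$ together imply $\mathcal E_j$.

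This suffices. By Markov's inequality, fewer than $J/2$ of the events occur with probability at least $3/4$. Success has probability at least $1/2$, so both happen on some outcome. On that outcome $r\ge(J/2)(m-1/2)\ge Jm/4$.

(a) Take $J=k$, let group $j$ consist of copies of $x^j$, and let $\mathcal E_j=\{(T^{-1}z)_j>1/4\}$. On success, $|(T^{-1}z)_j-W_j|\le1/4$, which gives the required implication. It also shows that $\mathcal E_j$ has probability at most $\delta$ when group $j$ is removed. Group privacy then gives
$$\mathbb P(\mathcal E_j)\le e^{m\varepsilon}(\delta+\delta/\varepsilon)\le1/8.$$

(b) Take $J=\lfloor k/2\rfloor$ and draw the group statistics $v_1,\dots,v_J$ independently and uniformly from the ball. Let $\mathcal E_j$ be the event that $v_j$ is within $2\eta$ of the span of $z$ and $(v_i)_{i\ne j}$. Dividing $\|z-\sum_iW_iv_i\|\le\eta$ by $W_j$ gives the required implication.

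When group $j$ is removed, this span has dimension at most $J$ and is independent of $v_j$. The product of the unit balls of dimensions $J$ and $k-J$ lies in the $k$-dimensional ball of radius $\sqrt2$. Comparing volumes, $\mathcal E_j$ then has probability at most $2^{k/2}(2\eta/R)^{k-J}\le(4\eta/R)^{k/2}$. Group privacy gives
$$\mathbb P(\mathcal E_j)\le e^{m\varepsilon}(4\eta/R)^{k/2}\le(4\eta/R)^{k/4}\le1/8.\qquad\square$$

### A.2 Stability

For symmetric $E$, write $\Sigma_\alpha=\Sigma^{1/2}e^{\alpha E}\Sigma^{1/2}$. These curves are the geodesics of the affine-invariant metric, in which $\Sigma_0$ and $\Sigma_1$ are at distance $\|E\|_F$. We use one fact about this metric, the semiparallelogram law [25, Ch. 6], in the form
$$\alpha\mapsto\|\log\Sigma_\alpha\|_F^2-\alpha^2\|E\|_F^2\quad\text{is convex.}\tag{3}$$

*Proof of Lemma 3.* Along $\Sigma_\alpha$ we have $\log s_n=\frac12\log(y_n^Te^{-\alpha E}y_n)$, with $y_n$ evaluated at $\Sigma$. This is a log-sum-exp function of $\alpha$, so it is convex and $\frac12\|E\|$-Lipschitz. The function $a\mapsto\rho(e^a)$ is convex, nondecreasing and 1-Lipschitz. Hence $\rho(s_n)$ is convex and $\frac12\|E\|_F$-Lipschitz in $\alpha$, and
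$$\frac{d}{d\alpha}\rho(s_n)\Big|_{\alpha=0}=-\tfrac12\,p_n\,\hat y_n^TE\hat y_n.\tag{4}$$

A minimizer exists because $F$ is continuous with compact sublevel sets. The derivative of $\|\log\Sigma_\alpha\|_F^2$ at $0$ is $2\operatorname{tr}(E\log\Sigma)$. Setting the derivative of $F$ to zero for every $E$ gives $P=\lambda\log\Sigma$. In particular $\log\Sigma\succeq0$.

Let $G=\tau^{-2}\sum_nt_nt_n^T$, so that $\|G\|\le e^B/2$. Since $p_n\le s_n^2$, we have $P\preceq\Sigma^{-1/2}G\Sigma^{-1/2}$. Using $a-1\le a\log a$,
$$\Sigma-I\preceq\Sigma\log\Sigma=\lambda^{-1}\Sigma^{1/2}P\Sigma^{1/2}\preceq G.$$
Thus $\|\Sigma\|\le1+e^B/2\le e^B$, which completes Eq. (2).

By Eq. (3), convexity of the data terms and stationarity,
$$F(\Sigma_1)\ge F(\Sigma)+\tfrac\lambda4\|E\|_F^2 .$$
This gives uniqueness. Now let $\Sigma'=\Sigma_1$ minimize the adjacent objective $F'$. Add the last inequality to its counterpart for $F'$. Since $F-F'$ is plus or minus a single data term,
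$$\tfrac\lambda2\|E\|_F^2\le(F-F')(\Sigma')-(F-F')(\Sigma)\le\tfrac12\|E\|_F.\qquad\square$$

*Proof of Lemma 4.* Let $E$ be as in Lemma 3 and $A=e^{-E}-I$, so that $\|A\|_F\le2\|E\|_F\le1/2$. For a point in both datasets, $(s_n'/s_n)^2=1+\hat y_n^TA\hat y_n$. Therefore
$$|\log(s_n'/s_n)|\le\min\{\|A\hat y_n\|,\ 1/(2\lambda)\}.$$
As functions of $\log s$, the derivative of $c$ is at most $Lg/2$ in absolute value, and $\log g$ is $L$-Lipschitz. Since $\lambda\ge L$, we have $g\le2g(s_n)$ between $s_n$ and $s_n'$. Hence
$$|c(s_n')-c(s_n)|\le L\,g(s_n)\|A\hat y_n\|.$$
Note that $g(s_n)y_n=p_n\hat y_n$. For any unit vector $a$, summing over the common points and applying Cauchy–Schwarz gives
$$\begin{aligned}\sum_n|c(s_n')-c(s_n)|\,|\langle a,y_n\rangle|&\le L\sum_np_n\|A\hat y_n\|\,|\langle a,\hat y_n\rangle|\\&\le L\sqrt{\operatorname{tr}(APA)}\sqrt{a^TPa}\\&\le2L\lambda B\|E\|_F.\end{aligned}\tag{5}$$
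The last step uses $\|P\|\le\lambda B$. The common points thus contribute at most $2LB$ to $\|\Sigma^{-1/2}(\mu'-\mu)\|/\tau$.

The remaining point contributes at most $e^{1/(2\lambda)}\le2$, because $s\,c(s)\le1$. Finally, $2LB+2\le3LB$ since $L\ge3$. $\square$

### A.3 Proof of Theorem 5

*Privacy.* Fix adjacent $x,x'$ and apply the map $z\mapsto\Sigma^{-1/2}(z-\mu)/(\tau\sigma)$ to both outputs. By rotation invariance, their laws become those of $\omega\xi$ and $b+e^{E/2}\omega\xi$. Lemmas 3 and 4 give
$$\|E\|_F\le1/\lambda,\qquad\|b\|\le3LB/\sigma=36L^{3/2}/\lambda.$$

(a) Here $\|b\|\le\varepsilon/(6\sqrt L)$. With $A=e^{-E}-I$, the log density ratio at $\xi$ is
$$\tfrac12(\xi^TA\xi-\operatorname{tr}A)+\tfrac12\operatorname{tr}(A+E)-b^Te^{-E}\xi+\tfrac12b^Te^{-E}b.$$
For $|a|\le1/4$ we have $\mathbb Ee^{a(\chi_1^2-1)}\le e^{2a^2}$. Diagonalizing $A$ and applying Markov's inequality, the first term is at most $2\|A\|_F(L+1/8)\le5L/\lambda$ except with probability $e^{-L}$. The third term is at most $2\sqrt{2L}\|b\|$ except with probability $e^{-L}$. The second and fourth terms are at most $1/\lambda^2$ and $\|b\|^2$.

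These bounds sum to less than $\varepsilon$. The algorithm is therefore $(\varepsilon,2e^{-L})$-DP, and $2e^{-L}\le\delta/15$.

(b) Now $\omega\xi$ has density proportional to $(1+\|y\|^2/\nu)^{-(\nu+k)/2}$. Its logarithm is Lipschitz with constant $(\nu+k)/(2\sqrt\nu)\le\sqrt\nu$. The shift by $b$ therefore changes it by at most $36\sqrt\nu L^{3/2}/\lambda\le36\nu/\lambda$.

Replacing $y$ by $e^{-E/2}y$ changes the log density by at most $\frac{\nu+k}2\|E\|\le\nu/\lambda$. The Jacobian contributes $\frac12|\operatorname{tr}E|\le\nu/\lambda$. The total is at most $38\nu/\lambda=\varepsilon$.

*Rewriting the noise.* This step holds for every $B\ge1$. Let $\Pi$ project onto the eigenvectors of $\log\Sigma$ with eigenvalue at least $B/2$. With $P^+$ the pseudoinverse, Eq. (2) gives $PP^+\Pi=\Pi$ and $\|P^+\Pi\|\le2/(\lambda B)$. Define
$$\gamma_n=\sigma\omega\,\hat y_n^TP^+\Pi\xi,\qquad w_n=c(s_n)+g(s_n)\gamma_n.$$
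Since $g(s_n)y_n=p_n\hat y_n$, we have $\sum_ng(s_n)\gamma_ny_n=\sigma\omega PP^+\Pi\xi=\sigma\omega\Pi\xi$. Therefore
$$z-\sum_nw_nt_n=\tau\sigma\omega\,\Sigma^{1/2}(I-\Pi)\xi.\tag{6}$$

Let $\mathcal G$ be the event that $\omega\le2$, $\|\xi\|\le2\sqrt{kL}$ and $\max_n|\gamma_n|\le1/2$. We bound the three ways it can fail.

- In case (b), $\mathbb P(\omega>2)=\mathbb P(\chi^2_\nu<\nu/4)\le e^{-0.3\nu}\le e^{-L}$.
- Except with probability $e^{-L}$, $\|\xi\|\le\sqrt k+\sqrt{2L}\le2\sqrt{kL}$.
- Given $\omega\le2$, each $\gamma_n$ is a centred Gaussian with standard deviation at most $4\sigma/(\lambda B)=1/(3\sqrt L)$. So $|\gamma_n|>1/2$ has probability at most $2e^{-L}$.

Hence $\mathbb P(\mathcal G^c)\le4Ne^{-L}\le\beta/7$.

On $\mathcal G$, $w_n\in[1-g(s_n),1]$ if $s_n\le1$, and $w_n\in[0,g(s_n)]$ otherwise. Treating $s_n\le1/e$ and $s_n>1/e$ separately,
$$1-w_n\le\min(1,s_n^{L-1})\le3p_n+1/N.$$
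By Eq. (2), $w$ is a $(3\lambda Bk+1)$-trimming.

*The residual.* On $\mathcal G$, the norm of Eq. (6) is at most
$$4\tau\sigma e^{B/4}\sqrt{kL}=\tfrac{\sqrt2}{3}\,\lambda R\sqrt{Nk}\;Be^{-B/4}\le2\lambda R\sqrt{Nk}\,e^{-B/8},$$
since $Be^{-B/8}\le3$. For the stated $B$, the right side equals $\eta$. This proves faithfulness.

*Exactness.* Suppose $\Pi\ne I$, and let $a$ be a unit eigenvector of $\Sigma$ with eigenvalue below $e^{B/2}$. The last display implies $\tau e^{B/4}\le\eta$. So every point with $|\langle a,t_n\rangle|\ge\eta$ has $s_n\ge1$, and hence $p_n=1$. There are at most $\lambda Bk<r$ such points, contrary to the hypothesis. Thus $\Pi=I$ and Eq. (6) vanishes. $\square$

### A.4 Proof of Theorem 6

Assume $k\le N$, since otherwise we may output $0$. Take $L$ and $\lambda$ from Theorem 5(a) with privacy parameters $(\varepsilon/3,\delta/3)$. Set $\ell=\log(2NR^2)$ and $B=4k\ell$.

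*Step 1: a stability score.* For an integer $m\ge0$ and a subspace $V\subseteq\mathbb R^k$, put
$$\psi_m(V)=\#\{n:t_n\in V\}-m\dim V.$$
This function is supermodular in $V$. Suppose $V$ maximizes both $\psi_{m-K}$ and $\psi_{m+K}$. By linearity in $m$, it also maximizes every $\psi_{m'}$ in between. For any subspace $W\ne V$,
$$\begin{aligned}\psi_m(V)+\psi_m(W)&\le\psi_m(V+W)+\psi_m(V\cap W)\\&\le2\psi_m(V)-K\big(\dim(V+W)-\dim(V\cap W)\big),\end{aligned}$$
where we used optimality at $m-K$ for $V+W$ and at $m+K$ for $V\cap W$. Hence
$$\psi_m(W)\le\psi_m(V)-K.\tag{7}$$

Let $K(m)$ be the largest integer $K\in[0,m]$ for which such a $V$ exists. Adding or removing a point changes $\psi_m(V)-\psi_m(W)$ by at most 1. If $K(m)\ge1$, apply Eq. (7) with radius 1 at $m\pm(K(m)-1)$. It shows that $V$ still maximizes at these two values for any adjacent dataset. So $K(m)$ has sensitivity 1. By Eq. (7) again, if $K(m)\ge2$, the maximizer of $\psi_m$ is unique and is the same for all adjacent datasets.

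*Step 2: releasing a subspace.* Let $K_0=\lceil CL/\varepsilon\rceil$ and $m_j=\lceil2\lambda B\rceil+jK_0$. The dimension of a maximizer of $\psi_m$ is nonincreasing in $m$. It is therefore equal at two consecutive members of $m_0,m_2,\dots,m_{2k+2}$. Maximizers of equal dimension contain equally many points, so each maximizes at both values. Thus $K(m_j)\ge K_0$ for some $1\le j\le2k+1$.

Choose $m$ among these $m_j$ by the $(\varepsilon/3)$-DP exponential mechanism with score $K$. Following the propose-test-release method [26], release the maximizer $V$ of $\psi_m$ if
$$K(m)+\operatorname{Lap}(3/\varepsilon)>2+(3/\varepsilon)\log(3/\delta).$$
Otherwise stop and output $0$.

This test is $(\varepsilon/3,\delta/3)$-DP. If adjacent datasets have the same maximizer, it is a Laplace mechanism. If not, both scores are at most 1, and each passes with probability at most $\delta/3$. For a large enough constant $C$, the standard tail bounds for the two mechanisms show that $V$ is released with probability at least $1-\delta/2$.

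Since $\psi_m(\mathbb R^k)\le\psi_m(V)$, at most $mk$ points lie outside $V$. Similarly, for every subspace $W\subseteq V$, at least $m(\dim V-\dim W)$ points lie in $V\setminus W$. Edmonds' base packing theorem [27] states that this last condition is equivalent to the points in $V$ containing $m$ disjoint bases of $V$.

*Step 3: exactness inside $V$.* Delete the points outside $V$. Run Alg. 1 on the rest in orthonormal coordinates on $V$, or output $0$ if $V=\{0\}$. By composition, the whole procedure is $(\varepsilon,\delta)$-DP. We claim that $\Pi=I$.

Let $k'=\dim V$ and $E=BI-\log\Sigma\succeq0$, so that $\Sigma_\alpha$ runs from $\Sigma$ to $e^BI$. At $e^BI$ every $s_n$ is at most 1, so $\rho(s_n)\le1/L$ there. Also $\rho(s)\ge1/L+\log s$ for all $s>0$. Convexity and Eq. (4) therefore give, at $\Sigma$,
$$\tfrac12p_n\,\hat y_n^TE\hat y_n\ge\log s_n.$$
Sum this over one basis $\mathcal B$. The Gram determinant of $(t_n)_{n\in\mathcal B}$ is a positive integer, and $\tau^2=e^{\ell-B}$. Hadamard's inequality gives
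$$\sum_{n\in\mathcal B}p_n\,\hat y_n^TE\hat y_n\ge2\log\big|\det(y_n)_{n\in\mathcal B}\big|\ge k'(B-\ell)-\log\det\Sigma\ge\operatorname{tr}E-k\ell.$$
Summing over the $m$ disjoint bases,
$$m(\operatorname{tr}E-k\ell)\le\operatorname{tr}(PE)\le\lambda B\operatorname{tr}E\le\tfrac m2\operatorname{tr}E.$$
So $\|E\|\le\operatorname{tr}E\le2k\ell=B/2$, which proves the claim.

By Eq. (6), on $\mathcal G$ the output lies in $Z_r(x)$ with $r=mk+3\lambda Bk+1$. Since $m=O(\lambda B+kL/\varepsilon)$, this is the stated bound. The total failure probability is less than $\delta$. Running time is treated in Supp. B. $\square$

### A.5 Proofs of the corollaries

*Proof of Corollary 7.* Each event below has probability $1-O(1/N)$. No point is discarded.

For a unit vector $a$ with last coordinate $a_0$, we have $\langle a,t_n\rangle\sim\mathcal N(a_0,1-a_0^2)$. This has absolute value at least $1/10$ with probability at least $3/4$. Slabs have VC dimension $O(d)$, so uniformly in $a$, more than $N/2\ge r$ points satisfy this inequality. The exactness clause of Theorem 5 applies. Write $z=(z_1,z_0)$ with $z_0$ scalar. The pseudopoint is $z_1/z_0$, with weight $z_0$.

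Let $S=\sum_nx_n$, $D=\sum_n(1-w_n)x_n$ and $\kappa=(1+N)/(1+z_0)\in[1,1+2r/N]$. The Gaussian KL formula gives
$$\mathrm{D_{KL}}(\pi_w\|\pi)=\frac d2(\kappa-1-\log\kappa)+\frac{\|(\kappa-1)S-\kappa D\|^2}{2(1+N)}.$$
We have $\|S\|^2=O(N(d+\log N))$. The vector $D$ is a convex combination of sums over subsets of size at most $r$, and there are at most $(N+1)^r$ such subsets. A union bound gives $\|D\|^2=O(rd+r^2\log N)$. The result follows since $d\le r\le N$. $\square$

*Proof of Corollary 8.* The potential is $-\log(1+e^{-a})$ with $a=\langle yx,\theta\rangle$, and $a$ ranges over a fixed compact interval. The potential is analytic near that interval. By Bernstein's theorem it is uniformly within $\alpha/(8N)$ of a polynomial $Q$ of degree $m=O(\log(2N/\alpha))$. Since $Q$ is bounded on the interval, its coefficients are at most $e^{O(m)}$.

Write $Q(\langle yx,\theta\rangle)=\langle t(x,y),\phi(\theta)\rangle$, where $t$ lists the monomials in $yx$ of degree at most $m$. Then $k\le(m+1)^d$, we may take $R=\sqrt k$, and $\|\phi\|\le\Phi$ for some $1\le\Phi=e^{O(m)}$.

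Apply Theorem 5(a) with $\eta=\alpha/(4\Phi)$ and form a pseudocoreset as in Section 2. Both weightings have total weight at most $N$. Their summed potentials therefore differ by at most $\alpha/8+\Phi\eta+\alpha/8=\alpha/2$. Normalizing the densities at most doubles this difference. $\square$

## B Computation

We count real arithmetic operations, Gaussian draws and eigendecompositions.

The objective in Eq. (1) is $\lambda/2$-strongly convex along unit-speed geodesics. Along such a geodesic, the derivative of each data term is $L$-Lipschitz. The metric has sectional curvature in $[-1,0]$, so the penalty has second derivative at most $\frac\lambda2(1+\|\log\Sigma\|_F)$. Since $F(I)\le N(1+B)$, the condition number on the initial sublevel set is polynomial in $N$, $L$ and $B$. Riemannian gradient descent from $I$ therefore converges linearly [28]. It reaches distance $\zeta$ from the minimizer in $\operatorname{poly}(N,L,B)\log(1/\zeta)$ steps.

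For $\zeta\le1/\lambda$, Eq. (5) shows that using this approximate minimizer moves $\mu$ by at most $24L^{3/2}\zeta$ in the whitened coordinates of Supp. A.3. By Pinsker's inequality, the Gaussian output law moves by $O(L^{3/2}\zeta)$ in total variation. Choose $\zeta$ so that this is at most $\delta/10$. The bounds $\delta/15$ and $\delta/7$ in Supp. A.3 leave room for this error, so Theorem 5(a) holds for the computed output.

In Theorem 6, the value
$$\Psi(m)=\max_V\psi_m(V)=\max_{S}\big(|S|-m\operatorname{rank}\{t_n:n\in S\}\big)$$
and a maximizer are found in polynomial time by submodular minimization [29]. The score $K(m)$ is the largest $K\le m$ with $\Psi(m-K)+\Psi(m+K)=2\Psi(m)$, and is found by binary search.
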